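\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\rline}{{\mathbb R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Hinf}{{\mathcal H_\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{\hfill$\Box$\vspace{.3cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Entropy Production and Optimal Model-order Reduction of Open First-order Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a stable open chemical reaction network (CRN) with first-order mass-action kinetics, one input and one output can be approximated by a CRN with $r$ species. Let $\sigma$ be the steady-state entropy production per molecule that passes through the network. After a normalization of input and output, we construct a reduced CRN with the same DC-gain and with $\Hinf$ error $O((1+\sigma)r^{-1}\ln^4r)$. The constant is absolute, so the size of the network and its rate constants enter only through $\sigma$. Detailed balance is not assumed. Subsequently, we show that the worst-case error is $\min\{1,(1+\sigma)/r\}$ for reduced CRN and $\min\{1,\sqrt{1+\sigma}/r\}$ for arbitrary linear reduced models, both up to powers of $\ln r$. This quantifies the cost of preserving the CRN structure. Finally, the construction applies to first-order intermediates in nonlinear mass-action networks, where it preserves the steady states of the other species and gives an error bound on finite time intervals.
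\end{abstract}

\begin{IEEEkeywords}
Model-order reduction, chemical reaction networks, positive systems, moment matching, entropy production, Kron reduction.
\end{IEEEkeywords}

\section{Introduction}

Kinetic models of biochemical processes often contain far more species than can be measured or used in control design. A protein with $m$ modification sites, for instance, already has $2^m$ forms. It is desirable to replace such a model by a small one that is again a chemical reaction network (CRN), because the latter keeps concentrations non-negative and can be connected to other networks. The basic question is how many species the small network needs.

In the formulation of \cite{SRJ}, an open mass-action CRN is described by
\begin{equation}\label{eq:crn}
\dot x=-Z(L+R)\,\mathrm{Exp}(Z^T\mathrm{Ln}\,x)+ZBu,
\end{equation}
where $Z$ gives the composition of the complexes, $L$ is the weighted Laplacian of the reaction graph, the diagonal matrix $R$ contains the outflow rate constants and $Bu$ is the inflow. We mainly consider first-order, or single-species single-substrate (SS), networks, for which $Z=I$. These are the linear compartmental systems. They also describe the intermediates of nonlinear networks \cite{FW}.

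Kron reduction removes complexes by a Schur complement and preserves the form \eqref{eq:crn}, see \cite{Rao}. Prawira Negara, Burohman and Jayawardhana \cite{NBJ} study its zero-moment matching property for open CRN. For detailed-balanced SS CRN, they bound its $\Hinf$ error by a sum over the removed nodes that involves diagonal generalized Gramians. Their work is our starting point. Other positivity-preserving methods use diagonal Gramians \cite{RV}, linear energy functions \cite{SR} or clustering \cite{Ishizaki}, and balanced truncation preserves positivity for a special class of systems \cite{GDS}. More recently, Fornace and Lindsey \cite{FL} have bounded the error of compressed reversible Markov chains by a Nystr\"om approximation error. Leiter and Zelazo \cite{LZ} give error formulas for reductions that retain the input and output nodes, and they observe in a case study that balanced truncation is more accurate than their structured models. The bounds in these works are expressed through the matrices of the given system. They do not tell which accuracy is attainable with $r$ species for networks of arbitrary size, or how much accuracy has to be given up to keep the CRN structure.

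On the other hand, two inequalities suggest that dissipation acts as a number of states. The squared coefficient of variation of the absorption time of a Markov chain with $r$ transient states is at least $1/r$ \cite{AS}. By a thermodynamic uncertainty relation \cite{BS,PRR}, it is also at least $1/(1+\Sigma/2)$, where $\Sigma$ is the entropy produced before absorption. This parallel is discussed in \cite{PRR}. Both inequalities concern only two moments, and neither provides a reduced model.

In this paper we show that dissipation controls the model order for the whole input-output behavior. Consider a stable SS CRN with one input and one output, normalized as in Definition~\ref{def:norm}. Let $G$ be its transfer function and let $\sigma$ be its steady-state entropy production per molecule. Our first result is that for every $r\ge2$ there is an SS CRN with at most $r$ species and transfer function $\hat G$ such that
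\begin{equation}\label{eq:intro}
\hat G(0)=G(0),\qquad \|G-\hat G\|_\Hinf\le\kappa\,\frac{(1+\sigma)\ln^4r}{r},
\end{equation}
where $\kappa$ is an absolute constant. The bound holds with a smaller quantity in place of $\sigma$, which is finite also for irreversible reactions. The reduced species are new ones, and Kron reduction does not satisfy this stronger bound (Section~\ref{sec:kron}). The second result is that, for $r\ge1+\sigma$, the rate $(1+\sigma)/r$ is optimal in the worst case, whereas the optimal rate for arbitrary linear reduced models is $\sqrt{1+\sigma}/r$, both up to logarithms. The third result carries the construction over to first-order intermediates of nonlinear networks, on finite time intervals.

The main idea is to add a small outflow at each species, proportional to the local dissipation. This changes the response only slightly, but it makes the system matrix sectorial. We then prove that the derivatives of the impulse response of a sectorial positive system are bounded by the response itself, up to a small error. This is what allows an approximation with non-negative coefficients. For symmetric matrices, a one-sided inequality of this kind in discrete time is due to Sa\u{g}lam \cite{Saglam}, whose entropy argument motivated ours. A sector bound in terms of cycle affinities is due to Ohga, Ito and Kolchinsky \cite{OIK}.

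Section~\ref{sec:pre} contains the preliminaries and the problem formulation. Section~\ref{sec:reg} analyzes the impulse response. The reduction method and its error bound are given in Section~\ref{sec:red}, and the lower bounds in Section~\ref{sec:low}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We write $a\lesssim b$ if $a\le\kappa b$ for an absolute constant $\kappa$. The constants $\kappa_0,\kappa_1,\dots$ are also absolute. Inequalities, absolute values and positive parts of vectors are taken entrywise. We denote the Euclidean norm by $\|\cdot\|$ and the norm of $L^p(0,\infty)$ by $\|\cdot\|_p$. A real matrix is Metzler if its off-diagonal entries are non-negative. A system $(A,B,C)$ is positive if $A$ is Metzler and $B,C\ge0$, and it is stable if $A$ is Hurwitz.

\subsection{Open SS CRN}

An open SS CRN with scalar input and output is a positive system
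\begin{equation}\label{eq:ss}
\dot x=Ax+Bu,\qquad y=Cx,\qquad A=-(L+R),
\end{equation}
with $\one^TA\le0$. For $i\ne j$, the entry $A_{ij}$ is the rate constant of $X_j\to X_i$. We assume throughout that $A$ is Hurwitz, so that $M=-A^{-1}\ge0$. The impulse response is $g(t)=Ce^{tA}B\ge0$, and $G$ is its Laplace transform.

\begin{definition}\label{def:norm}
A \emph{normalized network} is a stable open SS CRN together with an operating point $\bar x>0$ such that
\begin{equation}\label{eq:norm}
\bar B:=-A\bar x\ge B,\qquad \one^T\bar B=1,\qquad CM\le\one^T .
\end{equation}
\end{definition}

The main case is $\bar B=B$, where $\bar x=MB$ is the steady state under unit inflow. The inequality $\bar B\ge B$ allows further inflows at the operating point. Every stable open SS CRN with $G\neq0$ can be normalized by deleting the species that the inflow does not reach and by scaling $u$ and $y$. In the original units, the error bounds below are multiplied by $(\one^TB)\max_i(CM)_i$. If $y$ is the total outflow, this factor equals $G(0)=\|G\|_\Hinf$, and the bounds are relative errors. Note that \eqref{eq:norm} implies $MB\le\bar x$ and $\|g\|_1\le C\bar x\le1$.

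\subsection{Entropy production}

Let $J_{ij}=A_{ij}\bar x_j$, $i\ne j$, be the steady-state fluxes. The entropy production of the internal reactions and their pseudo entropy production (see \cite{Shiraishi}) are
\begin{equation}\label{eq:sigma}
\sigma=\sum_{i<j}(J_{ij}-J_{ji})\ln\frac{J_{ij}}{J_{ji}},\qquad
\Pi=\sum_{i\ne j}\frac{(J_{ij}-J_{ji})^2}{J_{ij}+J_{ji}},
\end{equation}
where pairs with $J_{ij}=J_{ji}=0$ are omitted. Since the total inflow is one, $\sigma$ is the entropy produced per molecule, in units of the Boltzmann constant. The logarithmic mean is at most the arithmetic mean, and hence $\Pi\le\sigma$. If some reaction is irreversible, then $\sigma=\infty$ while $\Pi$ is finite.

If the internal reactions are detailed-balanced with equilibrium $x^*$, then $\ln(J_{ij}/J_{ji})=\ln(\bar x_j/x_j^*)-\ln(\bar x_i/x_i^*)$. Summation by parts gives
\begin{equation}\label{eq:drop}
\sigma=\sum_i(\bar B_i-R_{ii}\bar x_i)\ln\frac{\bar x_i}{x_i^*},
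\end{equation}
which is the mean drop in chemical potential from inflow to outflow.

\begin{example}
The glycolysis sub-network $\mathrm{3PGA}\rightleftharpoons\mathrm{2PGA}\rightleftharpoons\mathrm{PEP}$ of \cite{NBJ} has $\bar x\approx(0.4458,0.0536,0.1309)^T$ and $x_1^*\approx x_3^*$. Thus $\sigma\approx\ln(0.4458/0.1309)\approx1.23$.
\end{example}

\subsection{Problem formulation}

For $\bar\sigma\ge0$, define the worst-case error
\begin{equation}\label{eq:minimax}
\mathcal E^+(r,\bar\sigma)=\sup_{\sigma\le\bar\sigma}\ \inf_{\hat G}\ \|G-\hat G\|_\Hinf .
\end{equation}
The supremum is over all normalized networks, of any size, with entropy production at most $\bar\sigma$. The infimum is over all stable open SS CRN with at most $r$ species. We define $\mathcal E(r,\bar\sigma)$ in the same way, with the infimum over all stable linear systems of order at most $r$. The problem is to determine these two quantities.

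\section{Analysis of the impulse response}\label{sec:reg}

\subsection{Harnack inequality for sectorial positive systems}

Let $K\ge1$. We call a real matrix $F$ \emph{$K$-sectorial} if $|\im w^*Fw|\le-K\re w^*Fw$ for all complex vectors $w$. In this case $F^T$ is also $K$-sectorial. For $|\arg z|\le\arctan(1/K)$ the matrix $zF$ is dissipative, so that $\|e^{zF}\|\le1$. Cauchy's estimate on the disc with center $t>0$ and radius $t/\sqrt{1+K^2}$ gives
\begin{equation}\label{eq:analytic}
\|e^{tF}\|\le1,\qquad\|Fe^{tF}\|\le2K/t .
\end{equation}

\begin{proposition}\label{prop:harnack}
There is an absolute constant $\kappa_0\ge1$ with the following property. If $F$ is Metzler and $K$-sectorial, $b,c\ge0$ are unit vectors and $f(t)=c^Te^{tF}b$, then
\begin{equation}\label{eq:harnack}
t|f'(t)|\le2\kappa_0K\,f(t)\ln\frac1{f(t)},\qquad t>0,
\end{equation}
where the right-hand side is zero if $f(t)=0$.
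\end{proposition}

\begin{proof}
By continuity we may assume that $b,c>0$. Fix $t$ and write $f=f(t)$, $f'=f'(t)$. For $0\le\tau\le t$, the vectors $v=e^{\tau F}b$ and $\tilde v=e^{(t-\tau)F^T}c$ are positive, and they satisfy $\tilde v^Tv=f$ and $\tilde v^TFv=f'$. As in the theory of Schr\"odinger bridges (see, e.g., \cite{CGP}), we use the variables
\[
\phi_i=\sqrt{v_i\tilde v_i},\qquad\theta_i=\tfrac12\ln(v_i/\tilde v_i).
\]
Put $E=-\phi^TF\phi\ge0$ and, for $i\ne j$, put $\gamma_{ij}=F_{ij}\phi_i\phi_j\ge0$ and $z_{ij}=\theta_j-\theta_i$. Since $\tilde v_iv_j=\phi_i\phi_je^{z_{ij}}$,
\begin{equation}\label{eq:fprime}
f'=-E+\sum_{i\ne j}\gamma_{ij}(e^{z_{ij}}-1).
\end{equation}

Consider $S(\tau)=\sum_iv_i\tilde v_i\theta_i$. From $\dot v=Fv$ and $\dot{\tilde v}=-F^T\tilde v$ we obtain
\[
\sum_iv_i\tilde v_i\dot\theta_i=f',\qquad
\sum_i\theta_i\frac{d}{d\tau}(v_i\tilde v_i)=-\sum_{i\ne j}\gamma_{ij}z_{ij}e^{z_{ij}} .
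\]
Together with \eqref{eq:fprime}, this gives
\begin{equation}\label{eq:Sdot}
-\dot S=E+\sum_{i\ne j}\gamma_{ij}h(z_{ij}),\qquad h(z)=ze^z-e^z+1 .
\end{equation}
The function $h$ is positive for $z\ne0$. It is asymptotic to $z^2/2$ at $0$, to $1$ at $-\infty$ and to $ze^z$ at $+\infty$. Hence there is $\kappa_0\ge1$ such that, for all real $z$,
\[
1-\cos z\le\kappa_0h(z),\qquad|e^z-1-\sin z|\le\kappa_0h(z).
\]

We now apply the sector condition to the vector $w_i=\phi_ie^{\ii\theta_i}$. Since $w^*Fw=-E+\sum_{i\ne j}\gamma_{ij}(e^{\ii z_{ij}}-1)$, it reads
\[
\Big|\sum_{i\ne j}\gamma_{ij}\sin z_{ij}\Big|\le K\Big(E+\sum_{i\ne j}\gamma_{ij}(1-\cos z_{ij})\Big)\le-\kappa_0K\dot S .
\]
By \eqref{eq:fprime} and \eqref{eq:Sdot}, it follows that $|f'|\le-\kappa_0(1+K)\dot S$ for every $\tau$. Integration yields $t|f'|\le2\kappa_0K(S(0)-S(t))$.

Finally, Jensen's inequality with the weights $b_i\tilde v_i(0)/f$ gives
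\[
S(0)=\frac12\sum_ib_i\tilde v_i(0)\ln\frac{b_i}{\tilde v_i(0)}\le\frac f2\ln\frac{\|b\|^2}{f}.
\]
In the same way $-S(t)\le\frac f2\ln(\|c\|^2/f)$, and \eqref{eq:harnack} follows.
\end{proof}

\begin{corollary}\label{cor:higher}
Let $F$ be Metzler and $K$-sectorial, let $b,c\ge0$ and $f(t)=c^Te^{tF}b$. For all integers $m,N\ge1$ and all $t>0$,
\[
|f^{(m)}(t)|\le\Big(\frac{8\kappa_0KNm}{t}\Big)^m\big(f(t)+e^{-N}\|b\|\|c\|\big).
\]
\end{corollary}

\begin{proof}
Put $\lambda=2\kappa_0KNm/t$, $P=e^{tF/m}\ge0$ and $Q=FP/\lambda$. By \eqref{eq:analytic}, both $P$ and $Q$ are contractions. Since $a\ln(1/a)\le Na+e^{-N}$ for $a\ge0$, Proposition~\ref{prop:harnack} gives
\[
|v^TQw|\le v^TPw+e^{-N}\|v\|\|w\|\qquad\text{for all }v,w\ge0 .
\]
The choice $v=(\pm Qw-Pw)_+$ shows that $\|(\pm Qw-Pw)_+\|\le e^{-N}\|w\|$. By splitting an arbitrary real $w$ into its positive and negative parts, we get $|Qw|\le P|w|+\xi$ for some $\xi\ge0$ with $\|\xi\|\le4e^{-N}\|w\|$. Applying this $m$ times gives $|Q^mb|\le P^mb+\xi'$ with $\|\xi'\|\le4me^{-N}\|b\|$. The claim follows from $f^{(m)}(t)=\lambda^mc^TQ^mb$ and $4m\le4^m$.
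\end{proof}

\subsection{Auxiliary outflow}

A small value of $\Pi$ does not by itself give a small sector constant, since a strongly driven part of the network may be rarely visited. We therefore drain the network where it dissipates. Define
\begin{equation}\label{eq:d}
d_i=\frac1{\bar x_i}\Big(\sum_{j\ne i}\frac{(J_{ij}-J_{ji})^2}{J_{ij}+J_{ji}}+B_i\Big)+C_i,\qquad A_K=A-K^{-2}\diag(d),
\end{equation}
and let $g_K(t)=Ce^{tA_K}B$. By \eqref{eq:norm} and \eqref{eq:sigma}, we have $\sum_id_i\bar x_i\le\Pi+2$.

\begin{proposition}\label{prop:leak}
For every normalized network there is a function $\psi\ge0$ with $\|\psi\|_1\le\Pi+2$ such that, for all $K\ge1$, $t>0$ and integers $m,N\ge1$,
\begin{align}
&0\le g(t)-g_K(t)\le K^{-2}\psi(t),\label{eq:loss}\\
&0\le g_K(t)\le8K^3/t,\qquad|g_K'(t)|\le32K^4/t^2,\label{eq:size}\\
&|g_K^{(m)}(t)|\le\Big(\frac{16\kappa_0KNm}{t}\Big)^m\Big(g_K(t)+\frac{8K^3e^{-N}}{t}\Big).\label{eq:deriv}
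\end{align}
\end{proposition}

\begin{proof}
Both $A$ and $A_K$ are Metzler, and
\[
e^{tA}-e^{tA_K}=K^{-2}\int_0^te^{(t-\tau)A}\diag(d)e^{\tau A_K}d\tau .
\]
Thus $0\le e^{tA_K}\le e^{tA}$, and \eqref{eq:loss} holds with $\psi(t)=\int_0^tCe^{(t-\tau)A}\diag(d)e^{\tau A}B\,d\tau$. Moreover, $\|\psi\|_1=CM\diag(d)MB\le\sum_id_i\bar x_i\le\Pi+2$.

Let $\Xi=\diag(\bar x)$, $F=\Xi^{-1/2}A_K\Xi^{1/2}$, $b=\Xi^{-1/2}B$ and $c=\Xi^{1/2}C^T$. Then $F$ is Metzler and $g_K(t)=c^Te^{tF}b$. We show that $F$ is $K$-sectorial. For $w=\Xi^{1/2}\zeta$, put
\[
\mathcal D=\frac12\sum_{i<j}(J_{ij}+J_{ji})|\zeta_i-\zeta_j|^2,\qquad\mathcal V=\sum_id_i\bar x_i|\zeta_i|^2,
\]
so that $w^*Fw=\zeta^*A\Xi\zeta-K^{-2}\mathcal V$. The matrix $A\Xi$ has off-diagonal entries $J_{ij}$, and its row sums and column sums are non-positive. Therefore
\begin{equation}\label{eq:real}
-\re w^*Fw\ge\mathcal D+K^{-2}\mathcal V .
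\end{equation}
The imaginary part is $\sum_{i<j}(J_{ij}-J_{ji})\im(\bar\zeta_i\zeta_j)$, and
\[
|\im(\bar\zeta_i\zeta_j)|^2\le\tfrac12(|\zeta_i|^2+|\zeta_j|^2)|\zeta_i-\zeta_j|^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:d}, we obtain $|\im w^*Fw|\le\sqrt{\mathcal V\mathcal D}\le K(\mathcal D+K^{-2}\mathcal V)$, as required.

The norms of $b$ and $c$ may be large, but the flow reduces them. Since $\one^TB\le1$ and $C\bar x\le1$, both $|b^Tw|^2=|\sum_iB_i\zeta_i|^2$ and $|c^Tw|^2=|\sum_iC_i\bar x_i\zeta_i|^2$ are at most $\mathcal V$. By \eqref{eq:real}, they are at most $-K^2\re w^*Fw$. We apply this to $w=e^{tF^T}w_0$ and to $w=e^{tF}w_0$, respectively, for real unit vectors $w_0$. By \eqref{eq:analytic},
\[
\|e^{tF}b\|^2\le2K^3/t,\qquad\|e^{tF^T}c\|^2\le2K^3/t .
\]
For fixed $t$, the non-negative vectors $b'=e^{tF/4}b$ and $c'=e^{tF^T/4}c$ thus satisfy $\|b'\|\|c'\|\le8K^3/t$, and $g_K^{(m)}(t)=c'^TF^me^{tF/2}b'$ for $m\ge0$. Now \eqref{eq:size} follows from \eqref{eq:analytic}, and \eqref{eq:deriv} follows from Corollary~\ref{cor:higher} at time $t/2$.
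\end{proof}

\section{Reduction method for open CRN}\label{sec:red}

\subsection{Approximation on a single time scale}

The reduced networks are built from chains $\hat X_{k_0}\to\dots\to\hat X_1\to\hat X_0\to\emptyset$ in which all rate constants have the same value $\mu$. The outflow response to a unit impulse into $\hat X_k$ is $\mu\pi_k(t)$, where
\[
\pi_k(t)=e^{-\mu t}(\mu t)^k/k! .
\]
Hence every non-negative combination of $\pi_0,\dots,\pi_{k_0}$ is the impulse response of an open SS CRN with $k_0+1$ species, whose output is its outflow. We choose the coefficients by a quasi-interpolant of Sz\'asz--Mirakyan type (cf.\ \cite{Diallo}).

\begin{proposition}\label{prop:local}
Let $N\ge1$ be an integer, $D\ge1$ and $\eta>0$. Suppose that $q\in C^N(\rline)$ vanishes outside $[1,4]$ and satisfies
\begin{equation}\label{eq:hyp}
0\le q\le e^N\eta,\qquad|q^{(m)}|\le(mD)^m(q+\eta)\quad(1\le m\le N).
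\end{equation}
Then each of the following classes contains a system whose impulse response $\hat q$ satisfies $\|q-\hat q\|_1\lesssim\eta$:
\begin{itemize}
\item[(a)] chains as above with $\lesssim ND^2$ species;
\item[(b)] stable linear systems of order $\lesssim ND$.
\end{itemize}
In both cases $\hat q$ also satisfies
\begin{equation}\label{eq:crude}
|\hat q(0)|+\int_0^\infty\big(t|\hat q(t)|+|\hat q'(t)|\big)dt\lesssim N^2D^2e^{5N}\eta .
\end{equation}
\end{proposition}

\begin{proof}
(a) Let $\mu=\lceil\kappa_1ND^2\rceil$, where $\kappa_1\ge1$ is sufficiently large. For integers $k\ge0$, define $a_m(k)$ and $\beta_k$ by
\[
(1+z/\mu)^ke^{-kz/\mu}=\sum_{m\ge0}a_m(k)z^m,\qquad\beta_k=\sum_{m<N}a_m(k)q^{(m)}(k/\mu),
\]
and put $\mathcal Tq=\sum_k\beta_k\pi_k$. Note that $a_0(k)=1$ and that $\beta_k=0$ for $k>4\mu$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, Cauchy's estimate gives
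\begin{equation}\label{eq:am}
|a_m(k)|\le\rho^{-m}\exp\big(k\rho^2/(2\mu^2)\big)\qquad\text{for every }\rho>0 .
\end{equation}

We first bound the coefficients. For $k\le4\mu$, we take $\rho=\sqrt{m\mu}$ in \eqref{eq:am} and use \eqref{eq:hyp} to get
\[
|\beta_k-q(k/\mu)|\le(q(k/\mu)+\eta)\sum_{m\ge1}\big(e^2D\sqrt{N/\mu}\big)^m\le q(k/\mu)+\eta .
\]
Consequently,
\begin{equation}\label{eq:beta}
-\eta\le\beta_k\le3e^N\eta .
\end{equation}

Next we bound $\mathcal Tq-q$. Comparing the powers of $z$ in $\sum_k\pi_k(t)(1+z/\mu)^k=e^{zt}$ shows that the linear operator $\mathcal T$ reproduces all polynomials of degree less than $N$. Fix $t\in[0,8]$ and subtract from $q$ its Taylor polynomial of degree $N-1$ at $t$. With $\rho=\sqrt{N\mu}$ and $\alpha=\rho/\mu\le1$, we obtain from \eqref{eq:am} that
\begin{align*}
|\mathcal Tq(t)-q(t)|&\le\|q^{(N)}\|_\infty\sum_k\pi_k(t)\sum_{m<N}|a_m(k)|\frac{|k/\mu-t|^{N-m}}{(N-m)!}\\
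&\le N\rho^{-N}\|q^{(N)}\|_\infty\sum_k\pi_k(t)\,e^{k\alpha^2/2+\alpha|k-\mu t|}.
\end{align*}
The last sum is at most $2e^{24N}$, because
\[
\sum_k\pi_k(t)e^{k\alpha^2/2\pm\alpha(k-\mu t)}=\exp\big(\mu t(e^{\alpha^2/2\pm\alpha}-1\mp\alpha)\big)\le e^{3\mu t\alpha^2}=e^{3Nt}.
\]
Since $\|q^{(N)}\|_\infty\le2(eND)^N\eta$, the error on $[0,8]$ is at most $4N(e^{25}/\sqrt{\kappa_1})^N\eta\le\eta$. On $(8,\infty)$ we have $q=0$ and $\sum_{k\le4\mu}\pi_k(t)\le2^{4\mu}e^{-\mu t/2}$. By \eqref{eq:beta} and $\mu\ge N$, the integral of $|\mathcal Tq|$ over this interval is at most $6e^{N-\mu}\eta\le6\eta$.

We set $\hat q=\sum_k(\beta_k)_+\pi_k$. As $\|\pi_k\|_1=1/\mu$, \eqref{eq:beta} gives $\|\hat q-\mathcal Tq\|_1\le5\eta$, and so $\|q-\hat q\|_1\lesssim\eta$. The bound \eqref{eq:crude} follows from \eqref{eq:beta}, $\int_0^\infty t\pi_k\,dt=(k+1)/\mu^2$ and $\pi_k(0)+\|\pi_k'\|_1\le2$.

(b) Let $Q$ be the $5$-periodic function that equals $e^{Nt}q(t)$ on $[0,5]$. By \eqref{eq:hyp} and the Leibniz rule, $|Q^{(N)}|\le2(2e^5ND)^N\eta$. Let $Q_\nu$ be its Fourier partial sum of degree $\nu=\lceil2e^5ND\rceil$. Parseval's identity gives
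\[
\|Q-Q_\nu\|_{L^2(0,5)}\le\nu^{-N}\|Q^{(N)}\|_{L^2(0,5)}\lesssim\eta .
\]
The function $\hat q(t)=e^{-Nt}Q_\nu(t)$ is the impulse response of a real stable system of order at most $2\nu+1$. Summing over the periods, we get $\|\hat q-e^{-Nt}Q\|_1\lesssim\eta$ and $\|e^{-Nt}Q-q\|_1=\|q\|_1\sum_{k\ge1}e^{-5Nk}\lesssim\eta$. The Fourier coefficients of $Q$ are bounded by $e^{5N}\eta$, which implies \eqref{eq:crude}.
\end{proof}

\subsection{Zero-moment matching and error bound}

We now combine the time scales. Each of them receives a number of species that depends on its share of the dissipation.

\begin{theorem}\label{thm:upper}
Consider a normalized network with transfer function $G$ and pseudo entropy production $\Pi\le\sigma$, and let $r\ge2$.
\begin{itemize}
\item[(a)] There is a stable open SS CRN with at most $r$ species, consisting of parallel chains and having its total outflow as output, such that $\hat G(0)=G(0)$ and
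\[
\|G-\hat G\|_\Hinf\lesssim\frac{(1+\Pi)\ln^4r}{r}.
\]
\item[(b)] There is a stable linear system of order at most $r$ such that $\hat G(0)=G(0)$ and
\[
\|G-\hat G\|_\Hinf\lesssim\frac{\sqrt{1+\Pi}\,\ln^3r}{r}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We treat both cases together. For $\delta\in(0,1)$, to be chosen at the end, put
\[
K_*=\sqrt{1+(\Pi+2)/\delta},\qquad N=\lceil\ln(K_*^3/\delta)\rceil,
\]
so that $K_*^3e^{-N}\le\delta$.

\emph{Step 1: partition of the time axis.} Let $w(y)=c_N(y(1-y))^N$ be the beta probability density on $[0,1]$, for which $c_N\le(2N+1)4^N$. For $m\le N$, the Leibniz rule gives $|w^{(m)}(y)|\le c_NN^m(y(1-y))^{N-m}$. By treating the cases $y(1-y)\ge1/40$ and $y(1-y)<1/40$ separately, we get
\[
|w^{(m)}|\le(40N)^m(w+e^{-N}).
\]
Let $\Theta\in C^N(\rline)$ equal $0$ for $t\le1$, $\int_0^{t-1}w$ for $1\le t\le2$, and $1$ for $t\ge2$. For $1\le m\le N$ and $y\in[0,1]$, we have $\Theta^{(m)}(1+y)=\int_0^yw^{(m)}=-\int_y^1w^{(m)}$. Hence $|\Theta^{(m)}|\le(40N)^m(\min\{\Theta,1-\Theta\}+e^{-N})$. The function $\chi(t)=\Theta(t)-\Theta(t/2)$ therefore vanishes outside $[1,4]$, takes values in $[0,1]$ and satisfies
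\begin{equation}\label{eq:chi}
|\chi^{(m)}|\le(40N)^m(\chi+e^{-N}),\qquad m\le N .
\end{equation}
The functions $\chi_\ell(t)=\chi(2^{-\ell}t)$, $\ell\in\mathbb Z$, sum to one on $(0,\infty)$. With $\psi$ as in Proposition~\ref{prop:leak}, define
\[
p_\ell=\int_0^\infty\chi_\ell\,g\,dt,\qquad s_\ell=\int_0^\infty\chi_\ell\,\psi\,dt,\qquad K_\ell=\sqrt{1+s_\ell/\delta}.
\]
Then $\sum_\ell p_\ell=G(0)\le1$, $\sum_\ell s_\ell\le\Pi+2$ and $K_\ell\le K_*$.

\emph{Step 2: one model for each time scale.} By \eqref{eq:loss}, $\|\chi_\ell(g-g_{K_\ell})\|_1\le\delta$. Consider $q_\ell(t)=\chi(t)2^\ell g_{K_\ell}(2^\ell t)$. From \eqref{eq:size}, \eqref{eq:deriv}, \eqref{eq:chi} and the Leibniz rule, we obtain $0\le q_\ell\le8K_\ell^3\le8e^N\delta$ and
\[
|q_\ell^{(m)}|\le(40N+16\kappa_0K_\ell Nm)^m(q_\ell+24\delta),\qquad1\le m\le N .
\]
Thus \eqref{eq:hyp} holds with $\eta=24\delta$ and $D=56\kappa_0K_\ell N$. Let $\hat q_\ell$ be given by the corresponding case of Proposition~\ref{prop:local}. For some $\kappa_2\ge1$, the function $2^{-\ell}\hat q_\ell(2^{-\ell}t)$ is within $\kappa_2\delta$ of $\chi_\ell g$ in $L^1$.

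We call $\ell$ \emph{heavy} if $p_\ell>2\kappa_2\delta$, and \emph{light} otherwise. For heavy $\ell$, let $\hat g_\ell$ be the multiple of $2^{-\ell}\hat q_\ell(2^{-\ell}t)$ whose integral is $p_\ell$. The multiplier lies in $[2/3,2]$. For light $\ell$, let $\hat g_\ell(t)=p_\ell2^{-\ell}\exp(-2^{-\ell}t)$. Denote the Laplace transforms of $\chi_\ell g$ and $\hat g_\ell$ by $G_\ell$ and $\hat G_\ell$. For every $\ell$,
\begin{equation}\label{eq:piece}
G_\ell(0)=\hat G_\ell(0)=p_\ell,\qquad\|G_\ell-\hat G_\ell\|_\Hinf\le4\kappa_2\delta .
\end{equation}
By \eqref{eq:crude} and $K_*\le e^N$, there is a number $\Gamma=e^{\kappa_3N}\ge40K_*^4$ such that, for all $\ell$ and $\omega\ne0$,
\begin{equation}\label{eq:lowhigh}
|G_\ell(\ii\omega)-\hat G_\ell(\ii\omega)|\le\Gamma2^\ell|\omega|,\qquad|\hat G_\ell(\ii\omega)|\le\frac{\Gamma}{2^\ell|\omega|}.
\end{equation}
The first bound uses the equality of the zero moments and $|e^{-\ii\omega t}-1|\le|\omega|t$. The second follows from integration by parts.

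\emph{Step 3: summation of the errors.} Fix $\omega\ne0$. By \eqref{eq:lowhigh}, the indices with $2^\ell|\omega|\le\delta/\Gamma$ contribute at most $2\delta$ to $|\sum_\ell(G_\ell-\hat G_\ell)(\ii\omega)|$.

Let $\ell_1$ be the smallest index with $2^{\ell_1}|\omega|\ge\Gamma/\delta$. Then $\sum_{\ell\ge\ell_1}|\hat G_\ell(\ii\omega)|\le2\delta$. The sum $\sum_{\ell\ge\ell_1}G_\ell$ is the transform of $\Theta(2^{-\ell_1}t)g(t)$. Replacing $g$ by $g_{K_*}$ changes it by at most $\delta$, due to \eqref{eq:loss}. By \eqref{eq:size}, the total variation of $\Theta(2^{-\ell_1}t)g_{K_*}(t)$ is at most $40K_*^42^{-\ell_1}$. Integration by parts then gives $|\sum_{\ell\ge\ell_1}G_\ell(\ii\omega)|\le2\delta$.

At most $1+2\log_2(\Gamma/\delta)\lesssim N$ indices remain, and we apply \eqref{eq:piece} to them. Altogether,
\begin{equation}\label{eq:total}
\Big\|G-\sum_\ell\hat G_\ell\Big\|_\Hinf\lesssim N\delta .
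\end{equation}

\emph{Step 4: merging of the light scales.} The light indices contribute $\int(1+s\tau)^{-1}d\nu(\tau)$, where the measure $\nu$ has mass $p_\ell$ at $\tau=2^\ell$ for each light $\ell$. Replace $\nu$ by $k=\lceil1/\delta\rceil$ equal atoms with the same total mass, placed at its quantiles of levels $(2i-1)/(2k)$, $i=1,\dots,k$. The distribution function changes by at most $\delta$. The total variation of $\tau\mapsto(1+\ii\omega\tau)^{-1}$ on $(0,\infty)$ is at most $\pi/2$. Hence the transfer function changes by at most $\pi\delta/2$, and its value at zero is unchanged. Each atom is realized by a chain with one species.

\emph{Step 5: the order.} Let $\hat G$ be the parallel connection of these $k$ species and the models of the heavy indices. Then $\hat G(0)=G(0)$ and, by \eqref{eq:total}, $\|G-\hat G\|_\Hinf\lesssim N\delta$. There are at most $1/\delta$ heavy indices, so that
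\[
\sum_{\ell\text{ heavy}}K_\ell^2\le\frac{\Pi+3}{\delta},\qquad\sum_{\ell\text{ heavy}}K_\ell\le\frac{\sqrt{\Pi+3}}{\delta}.
\]
The order is therefore $\lesssim N^3(1+\Pi)/\delta$ in case (a), and $\lesssim N^2\sqrt{1+\Pi}/\delta$ in case (b). We choose, respectively,
\[
\delta=\kappa_4\frac{(1+\Pi)\ln^3r}{r},\qquad\delta=\kappa_4\frac{\sqrt{1+\Pi}\,\ln^2r}{r},
\]
with $\kappa_4\ge4$. If $\delta<1$, then $1/\delta\le r$ and $1+\Pi\le r^2$. Thus $N\lesssim\ln r$ uniformly in $\kappa_4$, and the order is at most $r$ for large $\kappa_4$. If $\delta\ge1$, the one-species model $G(0)/(1+s)$ has error at most $2$ and satisfies the claim.
\end{proof}

\subsection{Intermediates in nonlinear mass-action networks}

Consider a mass-action CRN with core species $z$ and intermediates $x$. As in \cite{FW}, each intermediate forms a complex by itself and appears in no other complex. The dynamics are
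\begin{equation}\label{eq:nl}
\dot z=f_0(z)+Z_{\rm out}Cx,\qquad\dot x=Ax+Bw(z).
\end{equation}
Here $w$ contains the monomials of the $m$ core complexes that produce intermediates. The columns of $Z_{\rm out}$ are the $p$ core complexes that intermediates produce, and $C\ge0$ contains the corresponding rate constants, so that $\one^TC=-\one^TA$. The zero complex is allowed in both lists. The polynomial $f_0$ includes the consumption of the $m$ complexes.

Suppose that $A$ is Hurwitz and that $(\bar z,\bar x)$ is a positive steady state. We scale $w$ and the unit of time so that $w(\bar z)=\one$ and $\one^TB\one=1$. Let $\Pi$ be given by \eqref{eq:sigma}, and put $\varepsilon_r=(1+\Pi)r^{-1}\ln^4r$.

\begin{corollary}\label{cor:nl}
Under these assumptions, for every $r\ge2$ there is a mass-action CRN with the same core and at most $mpr$ intermediates such that the following hold.
\begin{itemize}
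\item[(i)] Both networks have the same steady-state values of $z$. A steady state is complex-balanced in one network if and only if it is so in the other.
\item[(ii)] Let both networks start from the same $z(0)$ with no intermediates present, and let $z(t)$ stay in a compact set $\mathcal Z$ for $t\le T$. There is a constant $\Lambda$, depending only on $T,\mathcal Z,f_0,w$ and $Z_{\rm out}$, such that $\max_{t\le T}\|z(t)-\hat z(t)\|\le\Lambda\varepsilon_r$ whenever $\Lambda\varepsilon_r<1$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $-A\bar x=B\one$ and $\one^TCM=\one^T$. Hence, for each column $B_a$ and each row $C_b$, the system $(A,B_a,C_b)$ with operating point $\bar x$ is a normalized network. We apply Theorem~\ref{thm:upper}(a) to it, feed the resulting chains from complex $a$ and discharge them into complex $b$. Complex $a$ is then consumed at the rate $\sum_bG_{ba}(0)w_a(z)=(\one^TB_a)w_a(z)$, as before. The new network thus has the form \eqref{eq:nl} with the same $f_0$, $w$ and $Z_{\rm out}$.

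In both networks the steady-state condition is $f_0(z)+Z_{\rm out}G(0)w(z)=0$. At a steady state, the total fluxes into and out of each core complex agree between the networks, and each intermediate is balanced. This proves (i).

For (ii), let $g$ and $\hat g$ be the matrices of impulse responses. Then
\[
z(t)-\hat z(t)=\int_0^t\Big(f_0(z)-f_0(\hat z)+Z_{\rm out}\,\hat g*\big(w(z)-w(\hat z)\big)+Z_{\rm out}(g-\hat g)*w(z)\Big)d\tau .
\]
By causality and the $\Hinf$ bound, the integral of the last term is at most a constant times $\varepsilon_r\sqrt T\|w(z)\|_{L^2(0,T)}$. The entries of $\hat g$ have $L^1$ norm at most one, and $f_0$ and $w$ are Lipschitz on the unit neighborhood of $\mathcal Z$. Gronwall's inequality gives the bound as long as $\hat z$ stays in this neighborhood. If $\Lambda\varepsilon_r<1$, it does so on all of $[0,T]$.
\end{proof}

\section{Optimality of the error bounds}\label{sec:low}

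\subsection{Concentration of the response of a positive system}

The variance bound of \cite{AS} cannot be applied directly to an approximation, since a small error can change the variance arbitrarily. We need a version that tolerates such errors. Its proof uses the stopping times that are standard for variational martingale inequalities \cite{Lepingle}.

\begin{proposition}\label{prop:conc}
Let $\hat g\ne0$ be the impulse response of a stable positive system of order $r$. If $\tau,\Delta>0$ and $\int_{|t-\tau|\le\Delta}\hat g\,dt\ge0.99\|\hat g\|_1$, then $\tau\le5\Delta\sqrt r$.
\end{proposition}

\begin{proof}
We may assume that $\tau\ge\Delta$. Let $(\hat A,\hat B,\hat C)$ be the system and put $h^T=-\hat C\hat A^{-1}\ge0$. States with $h_i=0$ do not affect the output and can be deleted. After scaling each remaining state by $h_i$, the system is compartmental and its output is its total outflow. Thus $\hat g/\|\hat g\|_1$ is the density of the absorption time $T$ of a Markov chain $X_t$ with at most $r$ transient states. Let $\mathcal F_t$ be its filtration, and let $T_i$ be the absorption time from state $i$.

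Let $\Omega$ be the event that $\mathbb P(|T-\tau|\le\Delta\mid\mathcal F_t)\ge0.9$ for all $t$. Doob's maximal inequality gives $\mathbb P(\Omega)\ge0.9$, and on $\Omega$ we have $T\ge\tau-\Delta$. Let $\vartheta(t)$ be $(t-\tau)/\Delta$ clipped to $[-1,1]$, and consider the right-continuous martingale $Y_t=\mathbb E[\vartheta(T)\mid\mathcal F_t]$. When $X_t=i$, it equals $\mathbb E\,\vartheta(t+T_i)$.

Put $t_0=0$. As long as $t_{k-1}<T$, define $i_k=X_{t_{k-1}}$ and $t_k=\sup\{t:X_t=i_k\}$. The states $i_k$ are distinct, so at most $r$ intervals $[t_{k-1},t_k)$ partition $[0,T)$. Fix a path in $\Omega$. For both $t=t_{k-1}$ and, by passing to the left limit, $t=t_k$, the law of $t+T_{i_k}$ gives mass at least $0.9$ to $[\tau-\Delta,\tau+\Delta]$. The function $\vartheta$ is non-decreasing and has slope $1/\Delta$ on this interval. Hence $Y_{t_k-}-Y_{t_{k-1}}\ge0.8(t_k-t_{k-1})/\Delta$, and
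\begin{equation}\label{eq:incr}
\sum_k(Y_{t_k-}-Y_{t_{k-1}})\ge0.8(\tau/\Delta-1)\qquad\text{on }\Omega .
\end{equation}

For $\lambda>0$, let $\tilde Y$ be the step process that starts at $Y_0$ and is reset to $Y_t$ whenever it differs from $Y_t$ by at least $\lambda$. Its jumps have size at least $\lambda$. By optional stopping, the expected sum of their squares is at most one. The total variation $V$ of $\tilde Y$ therefore satisfies $\mathbb EV\le1/\lambda$. Since $|Y-\tilde Y|\le\lambda$, the left-hand side of \eqref{eq:incr} is at most $2\lambda r+V$. With $\lambda=1/\sqrt{2r}$ we obtain $0.72(\tau/\Delta-1)\le2\sqrt{2r}$, which implies the claim.
\end{proof}

\subsection{Worst-case errors}

\begin{theorem}\label{thm:minimax}
For all $r\ge2$ and $\bar\sigma\ge0$, the worst-case errors over normalized networks satisfy
\begin{align}
\min\Big\{1,\frac{1+\bar\sigma}{r}\Big\}&\lesssim\mathcal E^+(r,\bar\sigma)\lesssim\min\Big\{1,\frac{(1+\bar\sigma)\ln^4r}{r}\Big\},\label{eq:mm1}\\
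\min\Big\{1,\frac{\sqrt{1+\bar\sigma}}{r}\Big\}&\lesssim\mathcal E(r,\bar\sigma)\lesssim\min\Big\{1,\frac{\sqrt{1+\bar\sigma}\,\ln^3r}{r}\Big\}.\label{eq:mm2}
\end{align}
The lower bounds already hold for networks with detailed-balanced internal reactions, $\bar B=B$ and the total outflow as output. The lower bound in \eqref{eq:mm1} remains valid if all stable positive systems of order at most $r$ are admitted as reduced models.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $\|G\|_\Hinf\le1$. For the lower bounds we use the pathway
\begin{equation}\label{eq:path}
\emptyset\to X_1\rightleftharpoons X_2\rightleftharpoons\dots\rightleftharpoons X_n\to\emptyset,
\end{equation}
with forward and outflow rate constants $2$ and backward rate constants $1$. Under unit inflow, $\bar x_i=1-2^{i-n-1}$. Every net flux is one and every flux ratio $2\bar x_i/\bar x_{i+1}$ is at most $3$. Hence the entropy production is at most $(n-1)\ln3$.

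The outflow response $g_n$ is the density of a residence time $T$ with mean $\tau=\sum_i\bar x_i\in[n/2,n]$. Its transform is $2^n/\det(sI-A)$. By symmetrization and Gershgorin's theorem, the eigenvalues $\lambda_i$ of $-A$ are real and at least $3-2\sqrt2>1/6$. Therefore $\mathrm{Var}\,T=\sum_i\lambda_i^{-2}\le6\tau\le6n$.

\emph{Lower bound in \eqref{eq:mm2}.} Take $n=1+\lfloor\bar\sigma/2\rfloor$. The Hankel operator of $g_n$ on $L^2(0,\infty)$ is $(H\varphi)(t)=\mathbb E\,\varphi(T-t)$, where $\varphi$ is extended by zero. Let $\mathcal W$ be spanned by the functions $\sin(i\pi t/\tau)$, $1\le i\le k$, restricted to $[0,\tau]$. For $\varphi\in\mathcal W$,
\[
\|H\varphi-\varphi(\tau-\cdot)\|_2\le\mathbb E|T-\tau|\,\|\varphi'\|_2\le\sqrt{6n}\,\frac{\pi k}{\tau}\|\varphi\|_2 .
\]
If $n\ge31^2$, we take $k=\lfloor\sqrt n/31\rfloor$ and obtain $\|H\varphi\|_2\ge\frac12\|\varphi\|_2$. For the finitely many smaller $n$, we instead let $\mathcal W$ be spanned by a leading singular vector of $H$. In all cases $k=\dim\mathcal W\gtrsim\sqrt{1+\bar\sigma}$, and $\|H\varphi\|_2\ge\kappa_5\|\varphi\|_2$ on $\mathcal W$ with $\kappa_5>0$.

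Split the inflow equally among $m=\lfloor r/k\rfloor+1$ copies of \eqref{eq:path}, and multiply the rate constants of copy $a$ by $\beta^a$. The entropy production is unchanged and is at most $\bar\sigma$. The Hankel operator becomes
\[
H_\beta=\frac1m\sum_{a=1}^mU^aHU^{-a},\qquad(U\varphi)(t)=\sqrt\beta\,\varphi(\beta t).
\]
The operator $U$ is unitary, and $U^a\to0$ weakly as $\beta\to\infty$ for $a\ne0$. Let $\varphi=\sum_aU^a\varphi_a$ with $\varphi_a\in\mathcal W$ and $\sum_a\|\varphi_a\|_2^2=1$. Since $H$ has finite rank, we have, uniformly in such $\varphi_a$,
\[
\|\varphi\|_2^2=1+o(1),\qquad\|H_\beta\varphi\|_2^2=m^{-2}\sum_a\|H\varphi_a\|_2^2+o(1).
\]
For large $\beta$, the operator $H_\beta$ thus has $mk>r$ singular values of size at least $\kappa_5/(2m)$. The $\Hinf$ error of every stable model of order at most $r$ is at least the $(r+1)$-th Hankel singular value \cite{Glover}. As $1/m\gtrsim\min\{1,k/r\}$, the bound follows.

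\emph{Lower bound in \eqref{eq:mm1}.} For $\bar\sigma\le1$ it follows from \eqref{eq:mm2}. By monotonicity in $\bar\sigma$, it suffices to consider $1\le\bar\sigma\le r$. Put
\[
n=10^7r,\qquad p=\bar\sigma/(2n),\qquad\Delta=\sqrt{24000\,n}\le\tau/2 .
\]
Send the fraction $p$ of the inflow through \eqref{eq:path}. Send the rest through a single species with outflow rate constant $2000/(p\tau)$. The entropy production is at most $pn\ln3\le\bar\sigma$. Let $g$ be the response of the total outflow. Suppose that a stable positive system of order at most $r$, with response $\hat g$, has error at most $\varepsilon=p/1000$.

The triangle $\Lambda_a(t)=(1-|t|/a)_+$ and the constant $1$ are Fourier transforms of probability measures. Hence the integral of $g-\hat g$ against any translate of them is at most $\varepsilon$ in absolute value. Define
\[
\varphi_1(t)=2\Lambda_\Delta(t-\tau)-\Lambda_{\Delta/2}(t-\tau),\qquad\varphi_2=1-\varphi_1-\Lambda_{\tau/2}.
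\]
Both functions take values in $[0,1]$. The first equals one for $|t-\tau|\le\Delta/2$ and vanishes for $|t-\tau|\ge\Delta$. The second equals one if $t\ge\tau/2$ and $|t-\tau|\ge\Delta$, and it is at most $2t/\tau$ for $t\ge0$. Chebyshev's inequality gives $\mathbb P(|T-\tau|>\Delta/2)\le10^{-3}$. It follows that $\int\varphi_1g\ge0.999p$ and $\int\varphi_2g\le0.002p$. Consequently,
\[
\int\varphi_1\hat g\ge0.999p-3\varepsilon=0.996p,\qquad\int\varphi_2\hat g\le0.002p+5\varepsilon=0.007p .
\]
The shifted function $\hat g(t+\tau/2)$, $t\ge0$, is again the response of a stable positive system of order at most $r$. More than $99\%$ of its integral lies within $\Delta$ of $\tau/2$. Proposition~\ref{prop:conc} yields $n/4\le\tau/2\le5\Delta\sqrt r$, that is, $n\le9.6\cdot10^6r$. This is a contradiction, and so the error exceeds $p/1000\gtrsim\bar\sigma/r$.
\end{proof}

\begin{remark}
For $r\ge1+\bar\sigma$, the ratio $\mathcal E^+/\mathcal E$ equals $\sqrt{1+\bar\sigma}$ up to powers of $\ln r$. In this worst-case sense, preserving the CRN structure costs at most logarithmic factors when the dissipation is bounded. When the dissipation is large, every positivity-preserving method loses a factor of about $\sqrt{\bar\sigma}$.
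\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Multisite modification}

Consider a protein with $m$ sites whose $2^m$ forms are connected by reversible single-site modifications. It enters unmodified and leaves fully modified with outflow rate constant $m$. The output is this outflow. Suppose that the modifications are detailed-balanced, that $x^*=1$ at the two extreme forms, and that all equilibrium fluxes $A_{ij}x_j^*$ between neighboring forms are at least one. The rate constants are otherwise arbitrary.

The ratios $\bar x_i/x_i^*$ are the potentials of a resistor network with conductances $A_{ij}x_j^*$ that carries a unit current. By Rayleigh's monotonicity law, its resistance between the extreme forms is at most $\frac1m\sum_{k=0}^{m-1}\binom{m-1}{k}^{-1}\le3/m$. The potential is $1/m$ at the outflow, and so it is at most $4/m$ at the inflow. Hence \eqref{eq:drop} gives $\sigma\le\ln4$. By Theorem~\ref{thm:upper}, a CRN with $r$ species attains relative error $\lesssim r^{-1}\ln^4r$, uniformly in $m$ and in these rate constants.

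\subsection{Comparison with Kron reduction}\label{sec:kron}

Let the inflow enter $X_0$, and consider the routes $X_0\to X_i\to X_{n+1}$, $i=1,\dots,n$, with rate constants $\beta/n$ and $1$. The output is the outflow of $X_{n+1}$, which has rate constant $\beta$. Then $\Pi=4$ and $G(s)=\beta^2(s+\beta)^{-2}(s+1)^{-1}$.

Suppose that a Kron reduction retains $X_{n+1}$ and $k\le r$ of the middle species. Each removed route becomes a direct reaction. As $\beta\to\infty$, the reduced transfer function tends to $\frac kn(s+1)^{-1}+1-\frac kn$, and its error at $s=\ii$ tends to $(1-k/n)/\sqrt2$. For fixed $r$ and large $n$ and $\beta$, every such selection of nodes thus has error at least $1/2$. The bound of Theorem~\ref{thm:upper} therefore cannot be obtained by a better choice of removed nodes.

\section{Conclusions}\label{sec:con}

For normalized open first-order CRN with entropy production at most $\sigma$, we have determined the optimal worst-case $\Hinf$ error of reduced models of order $r\ge1+\sigma$, up to logarithmic factors. It is $(1+\sigma)/r$ if the reduced model must be a CRN, and $\sqrt{1+\sigma}/r$ otherwise. Both rates are attained with exact zero-moment matching, and the reduced CRN can replace first-order intermediates in nonlinear networks.

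The absolute constants in the proofs are large, so the results describe scaling laws and do not yet give a practical algorithm. The reduced networks have irreversible reactions and do not preserve the entropy production. The exact powers of the logarithms remain open, as does the reduction of species that take part in nonlinear reactions.

\end{document}
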